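# Exact convergence conditions for the regularized proximal method for Noor's variational inequality without a common solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cho and Petrot proved strong convergence of a proximal algorithm with steps $c_n$, penalty weight $\alpha_n^\mu$ and Tikhonov weight $\alpha_n$, assuming that Noor's variational inequality and finitely many inverse strongly monotone equations have a common solution. We drop this assumption and treat solvable hierarchies of monotone hemicontinuous mappings of any finite depth. We suppose that $\sum c_n\alpha_n=\infty$, that the ratios of consecutive weights tend to zero, and that either these ratios are nonincreasing or $\liminf c_n\alpha_n>0$. For such parameters we give a necessary and sufficient condition for strong convergence on all hierarchies that have locally bounded penalty mappings and satisfy local error bounds with prescribed concave moduli. For the original algorithm and a Hölder bound of order $\gamma\in(0,1]$, the condition is $\mu>1/(1+\gamma)$. For affine variational inequalities on finite-dimensional polyhedra with inverse strongly monotone penalties, the exact condition is $\mu>1/3$, and every $\mu\in(0,1)$ works if the penalties are also piecewise affine. The theorem of Cho and Petrot follows without its slow variation condition, so $\alpha_n=1/n$ is allowed.

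**Keywords:** general variational inequality; regularization; proximal point algorithm; hierarchical problem; error bound

## 1 Introduction and preliminaries

Since the work of Hartman and Stampacchia [1], variational inequalities have served as a common language for optimality conditions, complementarity problems and equilibria. Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed and convex. For $A,g:H\to H$, the problem of Noor [2] asks for $u\in g^{-1}(K)$ such that
$$\langle Au,g(v)-g(u)\rangle\ge0\quad\text{for all }v\in g^{-1}(K).\tag{1.1}$$
Its solution set is written $\mathrm{GVI}_K(A,g)$. If $S$ is the set of common zeros of $A_1,\dots,A_N:K\to H$, then $\mathrm{GVI}_K(A,g,S)$ consists of the solutions with $g(u)\in S$.

A mapping $F$ on a convex set is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$, and *$\lambda$-inverse strongly monotone* if this product is at least $\lambda\|Fx-Fy\|^2$, where $\lambda>0$. It is *hemicontinuous* if it is weakly continuous along segments. We call $A$ *$g$-monotone* if $\langle Au-Av,g(u)-g(v)\rangle\ge0$ for $u,v\in g^{-1}(K)$.

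Extending a result of Kim and Buong [3], Cho and Petrot [4] studied the algorithm that chooses $z_{n+1}\in g^{-1}(K)$ with
$$\Big\langle c_n\Big[Az_{n+1}+\alpha_n^\mu\sum_{j=1}^NA_jg(z_{n+1})+\alpha_ng(z_{n+1})\Big]+g(z_{n+1})-g(z_n),\ g(v)-g(z_{n+1})\Big\rangle\ge0\tag{1.2}$$
for all $v\in g^{-1}(K)$, where $0<\mu<1$. They assume that $A$ is hemicontinuous and $g$-monotone, that $g$ is affine, continuous and expanding with $K\subset g(H)$, that each $A_j$ is inverse strongly monotone, and that $\mathrm{GVI}_K(A,g,S)\ne\emptyset$. Their Theorem 3.2 gives $g(z_n)\to g(u^*)$ for some $u^*$ in this set, provided that
$$\alpha_n\to0,\qquad(\alpha_n-\alpha_{n+1})/\alpha_{n+1}^2\to0,\qquad\liminf c_n\alpha_n>0.\tag{1.3}$$
They also ask for a method that admits $\alpha_n=1/n$.

An arbitrarily small change of the data can destroy all common solutions. We therefore rank the mappings by priority. For a closed convex set $D$, let $N_D$ be its normal cone, $P_D$ the metric projection, and $\mathrm{VI}(F,D)=\{x\in D:0\in Fx+N_D(x)\}$.

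**Definition 1.1** A *hierarchy* consists of monotone hemicontinuous mappings $C_0,\dots,C_m:K\to H$, $m\ge0$, for which the sets
$$K_0=K,\qquad K_{i+1}=\mathrm{VI}(C_i,K_i)\quad(0\le i\le m)$$
are nonempty. These sets are closed and convex by Lemma 1.5 below. We put $\Omega=K_{m+1}$ and $p=P_\Omega0$.

Our assumption on Noor's problem is the following.

**(H)** $A$ is $g$-monotone, there is $\sigma:K\to H$ with $g(\sigma(x))=x$, and $C_0=A\circ\sigma$ forms a hierarchy with $C_1,\dots,C_m$.

**Remark 1.2** Algorithm (1.2) corresponds to $m=1$ and $C_1=\sum_jA_j$. If $g$ is affine and $K\subset g(H)$, then $\sigma$ can be chosen affine, though possibly discontinuous. Then $A\circ\sigma$ is hemicontinuous whenever $A$ is. Thus $g$ need be neither continuous nor expanding.

**Definition 1.3** A *modulus* is a continuous, concave, strictly increasing function $\rho$ on $[0,\infty)$ with $\rho(0)=0$. For $x\in K_i$, put
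$$r_i(x)=\operatorname{dist}\big(0,C_ix+N_{K_i}(x)\big).$$
A hierarchy satisfies **(E)** with moduli $\rho_0,\dots,\rho_{m-1}$ if there are $\kappa>0$ and a closed ball $U$ of positive radius centered at $p$ such that $C_1,\dots,C_m$ are bounded on $K\cap U$ and
$$\operatorname{dist}(x,K_{i+1})\le\kappa\rho_i(r_i(x))\qquad(x\in K_i\cap U,\ 0\le i<m).$$

No error bound is required for the last mapping $C_m$. At step $n$ we give $C_i$ a weight $\beta_{i,n}>0$, and we write
$$\beta_{0,n}=1,\qquad\beta_{m+1,n}=\alpha_n,\qquad\theta_{i,n}=\beta_{i+1,n}/\beta_{i,n}\quad(0\le i\le m).$$

**Definition 1.4** The positive parameters $c_n,\alpha_n,\beta_{i,n}$ are *admissible* if $\theta_{i,n}\to0$ for each $i$, $\sum c_n\alpha_n=\infty$, and at least one of the following holds:

- **(M)** each sequence $\{\theta_{i,n}\}_n$ is nonincreasing;
- **(L)** $\liminf c_n\alpha_n>0$.

Put $W_1=1$, $W_{n+1}=(1+c_n\alpha_n)W_n$ and $w_n=W_{n+1}-W_n=c_n\alpha_nW_n$. For a real sequence $\{\eta_k\}$, let
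$$\mathcal M_n(\eta_k)=\frac1{W_{n+1}}\sum_{k=1}^nW_k\eta_k.$$
The sequence is *negligible* if $\mathcal M_n(|\eta_k|)\to0$. A convergent sequence $\{a_n\}$ of numbers or vectors is *regular* if $\{\|a_n-a_{n-1}\|\}$ is negligible, where $a_0=a_1$.

Our main result, Theorem 3.2, states that an admissible choice of parameters gives convergence for all problems satisfying (H) and (E) if and only if
$$\{c_n\beta_{i+1,n}\,\rho_i(\theta_{i,n})\}_n\ \text{ is negligible for }i=0,\dots,m-1.\tag{1.4}$$
For (1.2), under (H) and with admissible parameters, we obtain the following exact ranges.

| Class of problems | $g(z_n)\to p$ on the whole class exactly when |
|---|---|
| $A_j$ inverse strongly monotone, and a common solution exists | $0<\mu<1$ |
| $A_j$ monotone, and (E) holds with $\rho_0(t)=t^\gamma$, $0<\gamma\le1$ | $1/(1+\gamma)<\mu<1$ |
| $\dim H<\infty$, $K$ polyhedral, $C_0$ affine, $A_j$ inverse strongly monotone | $1/3<\mu<1$ |
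| The preceding class, with $A_j$ also piecewise affine | $0<\mu<1$ |

Several sufficient conditions are known for related problems. Cabot [5] treated hierarchies of finitely many convex functions by a proximal method. Xu [6] and Marino and Xu [7] treated two-level problems for nonexpansive mappings, using a Hölder error bound and slowly varying parameters. Peypouquet, Qu and Staudigl [8] proved strong convergence of two-level dynamics with penalty and Tikhonov terms. Their lower-level mapping is inverse strongly monotone, and they impose a condition on its Fitzpatrick function in the spirit of Attouch and Czarnecki [9]. Weak convergence and rates for two-level problems are studied in [10, 11]. Different powers of $\alpha_n$ for different operators appear in Buong [12]. When all $A_j$ vanish and $g=I$, the choice $\alpha_n=1/n$ is already familiar from [13].

A sufficient condition of the type $\beta_{1,n}\rho_0(\beta_{1,n})=o(\alpha_n)$ is therefore not new in itself. What we add is an exact criterion at every depth, for mappings that need be neither gradients nor Lipschitz, with no boundedness assumption on the iterates, together with the lower thresholds for polyhedral problems.

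We use the following classical facts; see [14, Theorem 3] and [15].

**Lemma 1.5** *Let $D$ be nonempty, closed and convex, and let $F:D\to H$ be monotone and hemicontinuous.*

(1) *(Minty) A point $x\in D$ lies in $\mathrm{VI}(F,D)$ if and only if $\langle Fy,x-y\rangle\le0$ for all $y\in D$. In particular, $\mathrm{VI}(F,D)$ is closed and convex.*

(2) *$F+N_D$ is maximal monotone. Hence $\mathrm{VI}(F+\varepsilon I-a,D)$ is a singleton for all $\varepsilon>0$ and $a\in H$.*

**Lemma 1.6** *Let the parameters be admissible.*

(1) *Absolutely summable sequences and sequences of order $o(c_n\alpha_n)$ are negligible.*

(2) *If $(1+c_n\alpha_n)a_{n+1}\le a_n+\eta_n$ for large $n$, then $\limsup a_n\le\limsup\mathcal M_n(\eta_k)$.*

(3) *If $\{a_n\}$ is a regular real null sequence and $\{D_n\}$ is bounded, then $\mathcal M_n(a_k(D_k-D_{k+1}))\to0$.*

(4) *For $0\le i\le m$, the sequence $\{\alpha_n/\beta_{i,n}\}$ is regular. So is $\{\phi(\theta_{i,n})\}$, if $\phi$ is monotone near $0$ and has a finite limit there.*

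*Proof* We have $W_n\uparrow\infty$ and $\sum_{k\le n}w_k=W_{n+1}-1$, which gives (1). For (2), multiply by $W_n$ and sum. For (3), summation by parts bounds $|\sum_{k\le n}W_ka_k(D_k-D_{k+1})|$ by a constant times
$$|a_1|+W_n|a_n|+\sum_{k=2}^n\big(W_k|a_k-a_{k-1}|+w_{k-1}|a_{k-1}|\big)=o(W_{n+1}).$$
The increments of the sequences in (4) are absolutely summable under (M), and are $o(1)=o(c_n\alpha_n)$ under (L). □

## 2 Regularization

In this section the parameters are admissible. Given a hierarchy, put $T_n=\sum_{i=0}^m\beta_{i,n}C_i$. By Lemma 1.5, for each $x\in H$ there is exactly one $y=R_nx\in K$ such that
$$(x-y)/c_n\in T_ny+\alpha_ny+N_K(y).\tag{2.1}$$
Monotonicity and the Cauchy–Schwarz inequality give the usual resolvent estimates
$$(1+c_n\alpha_n)\|R_nx-R_nx'\|\le\|x-x'\|,\tag{2.2}$$
$$\|x-R_nx\|\le c_n\|v\|\qquad\big(x\in K,\ v\in T_nx+\alpha_nx+N_K(x)\big).\tag{2.3}$$
An *orbit* is a sequence with $x_1\in K$ and $x_{n+1}=R_nx_n$. We first show that only the data near $p$ matter.

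**Lemma 2.1** *Let $U$ be a closed ball of positive radius centered at $p$. If $K$ is replaced by $K\cap U$, then each $K_i$ is replaced by $K_i\cap U$. The point $p$, the residuals $r_i$ on $K_i\cap U$ and the distances from points of $U$ to the sets $K_i$ are unchanged. If one orbit of the new hierarchy converges to $p$, then so does every orbit of the original one.*

*Proof* Let $x\in K_i\cap U$, $i\le m$. Since $p\in K_i\cap\operatorname{int}U$, we have $N_{K_i\cap U}(x)=N_{K_i}(x)+N_U(x)$, and the elements of $N_U(x)$ have the form $\nu(x-p)$ with $\nu\ge0$. Since $0\in C_ip+N_{K_i}(p)$, every $v\in C_ix+N_{K_i}(x)$ satisfies $\langle v,x-p\rangle\ge0$. Hence $\|v+\nu(x-p)\|\ge\|v\|$.

Thus $C_i$ has the same residual relative to $K_i\cap U$ as relative to $K_i$. In particular $\mathrm{VI}(C_i,K_i\cap U)=K_{i+1}\cap U$, and induction identifies the new sets. The distances are unchanged because $P_{K_i}$ is nonexpansive and fixes $p$, so it maps $U$ into $U$.

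An orbit $\{x_n'\}$ of the new hierarchy that converges to $p$ eventually lies in $\operatorname{int}U$. From then on $x_{n+1}'=R_nx_n'$. By (2.2), every original orbit satisfies $\|x_n-x_n'\|=O(1/W_n)$. □

The next result handles hierarchies with at most two mappings. Its first step adapts the classical ergodic argument for resolvents; compare Passty [16].

**Proposition 2.2** *Let $m\le1$. Suppose that $\{p_n\}\subset K$ is regular, $p_n\to p$, and for large $n$
$$\langle T_ny,p_n-y\rangle\le\delta_n\qquad(y\in K),\tag{2.4}$$
where $\{c_n\delta_n\}$ is negligible. Then every orbit converges strongly to $p$.*

*Proof* By Lemma 2.1 we may assume that $K$ is bounded, after changing finitely many $p_n$.

*Step 1.* Let $\bar x$ be a weak cluster point of the means
$$\bar x_n=\frac{1}{W_{n+1}-1}\sum_{k\le n}w_kx_{k+1}\in K.$$
We show that $\bar x\in\Omega$. Fix $i\le m$ and $q\in K_i$, and put $D_k=\|x_k-q\|^2$. By (2.1) and monotonicity,
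$$c_k\langle T_kq+\alpha_kq,x_{k+1}-q\rangle\le\langle x_k-x_{k+1},x_{k+1}-q\rangle\le\tfrac12(D_k-D_{k+1}).$$
If $i=1$, the term $\langle C_0q,x_{k+1}-q\rangle$ is nonnegative, and we discard it. Multiplying by $W_ka_k$, where $a_k=\alpha_k/\beta_{i,k}$, we get
$$w_k\langle C_iq,x_{k+1}-q\rangle\le\tfrac12W_ka_k(D_k-D_{k+1})+o(w_k).$$
Lemma 1.6 gives $\langle C_iq,\bar x-q\rangle\le0$. Lemma 1.5(1), applied successively for $i=0,\dots,m$, yields $\bar x\in\Omega$. As $p=P_\Omega0$, it follows that
$$\liminf\langle p,\bar x_n-p\rangle\ge0.\tag{2.5}$$

*Step 2.* Put $e_{n+1}=x_{n+1}-p_n$. By (2.1) and (2.4),
$$\langle x_{n+1}-x_n,e_{n+1}\rangle+c_n\alpha_n\langle x_{n+1},e_{n+1}\rangle\le c_n\delta_n.$$
Therefore
$$(1+c_n\alpha_n)\|e_{n+1}\|^2\le\|x_n-p_n\|^2-2c_n\alpha_n\langle p_n,e_{n+1}\rangle+2c_n\delta_n.$$
Here $\|x_n-p_n\|^2\le\|e_n\|^2+O(\|p_n-p_{n-1}\|)$ and $\langle p_n,e_{n+1}\rangle=\langle p,x_{n+1}-p\rangle+o(1)$. Lemma 1.6 and (2.5) give $e_n\to0$. □

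We now remove the first level of a hierarchy with $m\ge1$. The *shortened hierarchy* consists of $C_1,\dots,C_m$ on $K_1$, with steps $c_n\beta_{1,n}$, weights $\beta_{i,n}/\beta_{1,n}$ and Tikhonov weight $\alpha_n/\beta_{1,n}$. Its parameters are admissible, and it has the same $W_n$, $\Omega$ and $p$.

**Theorem 2.3** *Let $m\ge1$, let $K$ be bounded, and let $C_1,\dots,C_m$ be bounded on $K$. Suppose that $\operatorname{dist}(x,K_1)\le\kappa\rho(r_0(x))$ on $K$ for a modulus $\rho$, and that $\{c_n\beta_{1,n}\rho(\beta_{1,n})\}$ is negligible. If $\{x_n\}$ is an orbit and $\{x_n'\}$ is an orbit of the shortened hierarchy, then $\|x_n-x_n'\|\to0$.*

*Proof* Write $\beta_n=\beta_{1,n}$, $C_{m+1}=I$ and $G_n=\sum_{i=1}^{m+1}\beta_{i,n}C_i$. Choose $L\ge1$ with $\sum_{i=1}^{m+1}\beta_{i,n}\sup_K\|C_i\|\le L\beta_n$ for all $n$. Then $\|G_nx\|\le L\beta_n$ on $K$. Under (M) all weights are nonincreasing, so we also have
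$$\sum_{k>n}\sup_{x\in K}\|G_kx-G_{k-1}x\|\le L\beta_n.\tag{2.6}$$
By concavity, $\rho(at)\le a\rho(t)$ for $a\ge1$.

*Step 1.* We construct $y_n,\tilde y_n\in K$ such that
$$y_{n+1}=R_n\tilde y_n,\qquad\sum_n\|\tilde y_n-y_n\|<\infty,\qquad\operatorname{dist}(y_{n+1},K_1)=O(\rho(\beta_n)).\tag{2.7}$$
Under (L), take $y_n=\tilde y_n=x_n$. Indeed, $1/c_n=O(\alpha_n)=O(\beta_n)$, so (2.1) gives $r_0(x_{n+1})=O(\beta_n)$.

Under (M), we reset the residual from time to time by projecting onto $K_1$. These projections belong only to the proof. Let $n_0=1$, and let $n_{j+1}$ be the first $n>n_j$ with $\rho(\beta_n)\le\frac12\rho(\beta_{n_j})$. Starting from $y_1=x_1$, put $\tilde y_n=P_{K_1}y_n$ if $n$ is one of the $n_j$, put $\tilde y_n=y_n$ otherwise, and let $y_{n+1}=R_n\tilde y_n$. Set
$$v_n=(\tilde y_n-y_{n+1})/c_n\in(C_0+G_n+N_K)(y_{n+1}).$$

If $n=n_j$, then $G_n\tilde y_n\in(C_0+G_n+N_K)(\tilde y_n)$, so $\|v_n\|\le L\beta_{n_j}$ by (2.3). If $n_j<n<n_{j+1}$, then
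$$v_{n-1}+(G_n-G_{n-1})y_n\in(C_0+G_n+N_K)(y_n),$$
so $\|v_n\|\le\|v_{n-1}\|+\|(G_n-G_{n-1})y_n\|$, again by (2.3).

For $n_j\le n<n_{j+1}$, (2.6) now gives $\|v_n\|\le2L\beta_{n_j}$, and hence $r_0(y_{n+1})\le3L\beta_{n_j}$. Consequently,
$$\operatorname{dist}(y_{n+1},K_1)\le3\kappa L\rho(\beta_{n_j})\le6\kappa L\rho(\beta_n).$$
In particular, the projection at time $n_{j+1}$ moves the point by at most $3\kappa L2^{-j}\rho(\beta_{n_0})$. This proves (2.7).

In both cases, (2.2) gives
$$(1+c_n\alpha_n)\|x_{n+1}-y_{n+1}\|\le\|x_n-y_n\|+\|\tilde y_n-y_n\|,$$
so $x_n-y_n\to0$ by Lemma 1.6.

*Step 2.* We show that $e_n=y_n-x_n'\to0$. The shortened orbit satisfies
$$x_{n+1}'-x_n'+c_nG_nx_{n+1}'+c_n\nu_n=0,\qquad\nu_n\in N_{K_1}(x_{n+1}').\tag{2.8}$$
Estimate (2.3) for the shortened hierarchy gives $\|x_{n+1}'-x_n'\|\le c_n\|G_nx_n'\|$. Thus $\|\nu_n\|\le2L\beta_n$, and
$$\langle\nu_n,e_{n+1}\rangle\le\langle\nu_n,y_{n+1}-P_{K_1}y_{n+1}\rangle=O(\beta_n\rho(\beta_n)).$$
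Since $x_{n+1}'\in K_1$, we have $\langle C_0y_{n+1},e_{n+1}\rangle\ge0$. Hence (2.1) implies
$$\langle y_{n+1}-\tilde y_n+c_nG_ny_{n+1},e_{n+1}\rangle\le0.$$
Subtract the inner product of (2.8) with $e_{n+1}$ and use the monotonicity of $G_n-\alpha_nI$. We obtain
$$(1+c_n\alpha_n)\|e_{n+1}\|^2\le\langle\tilde y_n-x_n',e_{n+1}\rangle+c_n\langle\nu_n,e_{n+1}\rangle.$$
As $K$ is bounded, it follows that
$$(1+c_n\alpha_n)\|e_{n+1}\|^2\le\|e_n\|^2+O\big(\|\tilde y_n-y_n\|+c_n\beta_n\rho(\beta_n)\big).$$
The error term is negligible, and Lemma 1.6(2) completes the proof. □

The converse statements rest on a family of examples in the plane. Let $Q=[0,1]\times[-1,1]$ and $E=\{0\}\times[-1,1]$. We use Baire's theorem that a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity. The use of Baire classes as an obstruction to regularization goes back to Vinokurov [17].

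**Lemma 2.4**

(1) *Let $0\le i<m$, let $\rho$ be a modulus, and suppose that $\eta_n=c_n\beta_{i+1,n}\rho(\theta_{i,n})$ is not negligible. Then there is a hierarchy of continuous mappings on $Q$ whose orbit from $0$ does not converge. It has $K_j=Q$ for $j\le i$ and $K_j=E$ for $j>i$, and it satisfies $\operatorname{dist}(x,E)\le\kappa\rho(r_i(x))$ on $Q$ for some $\kappa$.*

(2) *Let $m=1$, and suppose that $\eta_n=c_n\beta_{1,n}^3$ is not negligible. Then there is a hierarchy on $Q$, with $C_0(t,s)=(t,0)$ and $C_1$ inverse strongly monotone, whose orbit from $0$ does not converge.*

*Proof* In case (1), normalize $\rho(1)=1$. In case (2), put $i=0$ and $\rho(t)=t$. Write
$$\tau_n=c_n\beta_{i,n},\qquad\theta_n=\theta_{i,n},\qquad\psi(b)=\int_0^b\rho(a)\,da,\qquad\Lambda=\limsup\mathcal M_n(\eta_k)\in(0,\infty].$$

*Step 1: the mappings.* Let $X$ be the space of $1$-Lipschitz functions $\chi:[0,1]\to\mathbb R$ with $\chi(0)=0$. It is compact in the uniform metric. For $\chi\in X$ and $x=(t,s)\in Q$, the function $u\mapsto2u+s\chi(u)$ has slopes between $1$ and $3$. Hence there is exactly one $b=b(x)\in[0,1]$ with
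$$t=2\rho(b)+s\chi(\rho(b)),$$
and $\rho(b)\le t\le3\rho(b)$. Define
$$\Psi_\chi(b)=\int_0^b\chi(\rho(a))\,da,\qquad F_\chi(x)=\big(b(x),-\Psi_\chi(b(x))\big).$$
The vector $F_\chi(x)$ is jointly continuous in $(\chi,x)$.

The number $b(x)$ is a stationary point, and hence the maximizer, of the concave function
$$a\mapsto\langle(a,-\Psi_\chi(a)),x\rangle-2\psi(a)\qquad(0\le a\le1).$$
Adding the two maximality inequalities for $x$ and $x'$ shows that $F_\chi$ is monotone. If $\rho(t)=t$, this function is $1$-strongly concave. Since $|\Psi_\chi'|\le1$, the same addition then gives
$$\langle F_\chi x-F_\chi x',x-x'\rangle\ge|b(x)-b(x')|^2\ge\tfrac12\|F_\chi x-F_\chi x'\|^2.$$

In case (1), take $C_i=F_\chi$ and $C_{i+1}\equiv(-1,0)$, and let the other mappings be zero. We have $F_\chi=0$ on $E$. For $t>0$, the vectors in $N_Q(x)$ have nonnegative first coordinate, so $r_i(x)\ge b(x)>0$ and $t\le3\rho(r_i(x))$. Thus the sets $K_j$ and the error bound are as claimed.

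In case (2), take $C_1=F_\chi-(1,0)$. Then $K_1=\Omega=E$.

*Step 2: the orbits.* Let $x_n=(t_n,s_n)$ be the orbit from $0$, and put $b_n=b(x_{n+1})$. Inclusion (2.1) reads
$$t_n-(1+c_n\alpha_n)t_{n+1}+\tau_n(\theta_n-h_n)\in N_{[0,1]}(t_{n+1}),\tag{2.9}$$
$$s_n-(1+c_n\alpha_n)s_{n+1}+f_n\in N_{[-1,1]}(s_{n+1}).\tag{2.10}$$
In case (1), $h_n=b_n$ and $f_n=\tau_n\Psi_\chi(b_n)$. In case (2), $h_n=t_{n+1}+\theta_nb_n$ and $f_n=\tau_n\theta_n\Psi_\chi(b_n)$.

By monotonicity, a change of $T_n$ by at most $\varepsilon$ in the uniform norm changes $R_nx$ by at most $c_n\varepsilon$. Together with (2.2), this shows that each $x_n$ is continuous in $\chi$.

Suppose that the orbit converges for every $\chi\in X$, and put $\ell(\chi)=\lim s_n$. If $\lim t_n>0$, then $\liminf h_n>0$, and (2.9) gives $t_n-t_{n+1}\ge\delta\tau_n$ for some $\delta>0$ and all large $n$. This is impossible because $\sum\tau_n=\infty$. Hence $t_n\to0$ and $b_n\to0$. For large $n$ we have $t_{n+1}<1$, so (2.9) gives
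$$\tau_n(\theta_n-h_n)\le t_{n+1}-t_n+c_n\alpha_n.\tag{2.11}$$

*Step 3: the contradiction.* For $k\in\{0,1\}$, let $X_k$ consist of the $\chi\in X$ with $\chi(u)=ku$ near $0$. Each $X_k$ is dense. Indeed, replacing $\chi$ by $ku$ on $[0,\varepsilon]$ and by $k\varepsilon+\chi(u)-\chi(\varepsilon)$ on $[\varepsilon,1]$ changes it by at most $2\varepsilon$.

If $\chi\in X_0$, then eventually $f_n=0$ and $s_{n+1}=s_n/(1+c_n\alpha_n)$. So $\ell(\chi)=0$.

Now let $\chi\in X_1$, and suppose that $\ell(\chi)<1$. For large $n$ we have $\Psi_\chi(b_n)=\psi(b_n)$, and (2.10) gives $W_nf_n\le W_{n+1}s_{n+1}-W_ns_n$. Therefore
$$\limsup\mathcal M_n(f_k)\le\ell(\chi).\tag{2.12}$$
In case (1), concavity of $\rho$ and convexity of $\psi$ give
$$\tfrac12\theta_n\rho(\theta_n)\le\psi(\theta_n)\le\psi(b_n)+\rho(\theta_n)(\theta_n-b_n).$$
With (2.11), this yields
$$\eta_n\le2f_n+2\rho(\theta_n)(t_{n+1}-t_n)+o(c_n\alpha_n).$$
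In case (2), eventually $h_n\le4b_n$ and $f_n=\frac12\tau_n\theta_nb_n^2$. Multiplying (2.11) by $2\theta_n^2$ and using $8\theta_n^2b_n\le\theta_n^3+16\theta_nb_n^2$, we get
$$\eta_n\le32f_n+2\theta_n^2(t_{n+1}-t_n)+o(c_n\alpha_n).$$
In both cases, Lemma 1.6 and (2.12) give $\Lambda\le32\,\ell(\chi)$.

Thus $\ell=0$ on $X_0$, while $\ell\ge\min\{1,\Lambda/32\}>0$ on $X_1$. So $\ell$ has no point of continuity, contrary to Baire's theorem. □

## 3 Main results

We return to Noor's problem. Starting from $z_1\in g^{-1}(K)$, choose $z_{n+1}\in g^{-1}(K)$ so that
$$\Big\langle c_n\Big[Az_{n+1}+\sum_{i=1}^m\beta_{i,n}C_ig(z_{n+1})+\alpha_ng(z_{n+1})\Big]+g(z_{n+1})-g(z_n),\ g(v)-g(z_{n+1})\Big\rangle\ge0\tag{3.1}$$
for all $v\in g^{-1}(K)$. We first check that this can be done.

**Proposition 3.1** *Under (H), problem (3.1) has a solution, and every solution satisfies $g(z_{n+1})=R_ng(z_n)$. Moreover, $g(\mathrm{GVI}_K(A,g))=K_1$, and $u^*=\sigma(p)$ solves (1.1).*

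*Proof* Let $x\in K$ and $w\in H$, and consider the conditions
$$g(u)=x,\qquad\langle Au+w,y-x\rangle\ge0\quad(y\in K).$$
If $x\in\mathrm{VI}(C_0+w,K)$, then $u=\sigma(x)$ satisfies them. Conversely, if some $u$ satisfies them, then $g$-monotonicity gives $\langle C_0y+w,y-x\rangle\ge0$ on $K$, so $x\in\mathrm{VI}(C_0+w,K)$ by Lemma 1.5(1). Apply this equivalence with $w=0$ and with
$$w=\sum_{i=1}^m\beta_{i,n}C_ix+\alpha_nx+(x-g(z_n))/c_n.\qquad\square$$

**Theorem 3.2** *Let $m\ge1$, let $\rho_0,\dots,\rho_{m-1}$ be moduli, and let the parameters be admissible. The following are equivalent.*

(1) *Condition (1.4) holds, that is,*
$$\lim_{n\to\infty}\frac1{W_{n+1}}\sum_{k=1}^nW_kc_k\sum_{i=0}^{m-1}\beta_{i+1,k}\,\rho_i\Big(\frac{\beta_{i+1,k}}{\beta_{i,k}}\Big)=0.$$

(2) *For every problem in a real Hilbert space that satisfies (H) and (E) with these moduli, every sequence generated by (3.1) satisfies $g(z_n)\to p=g(u^*)$ strongly.*

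(3) *For every such problem with $H=\mathbb R^2$, $g=I$ and continuous $C_0,\dots,C_m$, every sequence generated by (3.1) has a limit.*

*Proof* (1)⇒(2). By Proposition 3.1, $\{g(z_n)\}$ is an orbit. By Lemma 2.1, we may assume that $K$ is bounded, that $C_1,\dots,C_m$ are bounded on $K$, and that each error bound holds on all of $K_i$. For such hierarchies we prove by induction on $m\ge0$ that (1.4) forces every orbit to converge to $p$.

For $m=0$, apply Proposition 2.2 with $p_n=p$ and $\delta_n=0$. For $m\ge1$, the shortened hierarchy has the same boundedness properties and satisfies the error bounds with moduli $\rho_1,\dots,\rho_{m-1}$. Its condition (1.4) consists of the original conditions with $i\ge1$. By induction its orbits converge to $p$. The condition with $i=0$ allows us to apply Theorem 2.3, which transfers this convergence to the original orbits.

(2)⇒(3) is immediate.

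(3)⇒(1). If (1.4) fails at an index $i$, take the hierarchy of Lemma 2.4(1) with $\rho=\rho_i$, and put $g=I$ and $A=C_0\circ P_Q$. It satisfies (H). It also satisfies (E), since $K_{j+1}=K_j$ for $j\ne i$. The sequence starting at $0$ has no limit. □

For the inverse strongly monotone penalties of [4], more can be proved. A problem is called *polyhedral* if $H$ is finite-dimensional, $K$ is a polyhedron and $C_0$ is affine. A mapping is *piecewise affine* if its graph is a finite union of polyhedra.

**Theorem 3.3** *Let $m=1$ and $\beta_n=\beta_{1,n}$, and let the parameters be admissible. Consider problems satisfying (H) with $C_1=\sum_{j=1}^NA_j$, where each $A_j$ is $\lambda_j$-inverse strongly monotone.*

(1) *If $\mathrm{GVI}_K(A,g,S)\ne\emptyset$, then $\Omega=g(\mathrm{GVI}_K(A,g,S))$, so that $\Omega\neq\emptyset$ is automatic, and $g(z_n)\to p$.*

(2) *We have $g(z_n)\to p$ for all polyhedral problems and all starting points if and only if $\{c_n\beta_n^3\}$ is negligible. Otherwise there is a polyhedral problem in $\mathbb R^2$ for which some sequence of iterates has no limit.*

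(3) *If the problem is polyhedral and the $A_j$ are piecewise affine, then $g(z_n)\to p$ with no further condition.*

*Proof* Write $C=C_1$. This mapping is $\lambda$-inverse strongly monotone with $\lambda=N^{-1}\min_j\lambda_j$.

(1) The proof of Proposition 3.1 gives $g(\mathrm{GVI}_K(A,g,S))=K_1\cap S$, and clearly $K_1\cap S\subset\Omega$. If $q\in K_1\cap S$ and $x\in\Omega$, then
$$0\ge\langle Cx,x-q\rangle\ge\sum_j\lambda_j\|A_jx\|^2.$$
Hence $\Omega=K_1\cap S$ and $Cp=0$. Proposition 2.2 applies with $p_n=p$ and $\delta_n=0$.

(2) Necessity is Lemma 2.4(2). For sufficiency, put $M=C_0+N_K$ and $v=-Cp\in N_{K_1}(p)$. The graph of $M$ is a finite union of polyhedra; see Robinson [18]. Near $(p,0)$ it therefore coincides with $(p,0)+\Gamma$, where $\Gamma$ is a finite union of polyhedral cones. Linear images of such unions are closed.

For $t>0$, let $q_t$ solve $t(v+p-q_t)\in Mq_t$. Monotonicity gives $\|q_t-p\|^2\le\langle v,q_t-p\rangle$. So $\{q_t\}$ is bounded, and its cluster points as $t\to0$ lie in $K_1$. Since $v\in N_{K_1}(p)$, the same inequality gives $q_t\to p$.

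For small $t$, the vector $v+p-q_t$ thus lies in the projection of $\Gamma$ onto the second factor. By closedness, so does $v$. Hence there is $d\in H$ such that
$$tv\in M(p+td)\quad\text{for all small }t>0.\tag{3.2}$$

Put $p_n=p+\beta_nd$ for large $n$. This sequence is regular. By (3.2) and monotonicity, $\langle C_0y+\beta_nCp,p_n-y\rangle\le0$ for $y\in K$. Therefore
$$\begin{aligned}\langle T_ny,p_n-y\rangle&\le\beta_n\langle Cy-Cp,\ p-y+\beta_nd\rangle\\&\le-\lambda\beta_n\|Cy-Cp\|^2+\beta_n^2\|d\|\,\|Cy-Cp\|\le\frac{\|d\|^2}{4\lambda}\beta_n^3.\end{aligned}$$
Proposition 2.2 gives the convergence.

(3) We keep $M$, $v$ and $d$, and show that $\mathrm{VI}(C_0+tC,K)$ contains a point at distance $O(t)$ from $p$.

Near $(p,0,-v)$, the set $\{(x,w,Cx):w\in Mx\}$ coincides with $(p,0,-v)+\Gamma'$, where $\Gamma'$ is a finite union of polyhedral cones. By scaling and (3.2), every $(h,w,e)\in\Gamma'$ satisfies
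$$\langle w-v,h-d\rangle\ge0,\qquad\langle e,h\rangle\ge\lambda\|e\|^2.\tag{3.3}$$

Fix $t\in(0,1]$ and $\varepsilon>0$. For $\xi>0$, the solution $q$ of
$$\xi v\in Mq+t(Cq-Cp)+\varepsilon(q-p)$$
satisfies $\|q-p\|\le\xi\|v\|/\varepsilon$. Taking $\xi$ small and dividing by $\xi$, we find $(h,w,e)\in\Gamma'$ with $w+te+\varepsilon h=v$. By (3.3),
$$t\lambda\|e\|^2+\varepsilon\|h\|^2\le(t\|e\|+\varepsilon\|h\|)\|d\|,$$
and hence
$$t\lambda\|e\|^2+\varepsilon\|h\|^2\le(t/\lambda+\varepsilon)\|d\|^2.$$
As $\varepsilon\to0$, we get $\varepsilon h\to0$, and $e$ has a cluster point $e_t$ with $\|e_t\|\le\|d\|/\lambda$. By closedness, $(v-te_t,e_t)$ lies in the projection of $\Gamma'$ onto the last two factors.

By Hoffman's bound [19], each point of a linear image of a polyhedral cone has a preimage in that cone whose norm is at most a fixed multiple of its own. So there are vectors $h_t$, bounded for $0<t\le1$, with $(h_t,v-te_t,e_t)\in\Gamma'$. For small $t$ this means
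$$t(v-te_t)\in M(p+th_t),\qquad C(p+th_t)=-v+te_t.$$
Thus $p+th_t\in\mathrm{VI}(C_0+tC,K)$.

Let $p(t)$ be the point of this closed convex set nearest to $p$. Then $p(t)\to p$. By the Tarski–Seidenberg theorem, $p(t)$ is a semialgebraic function of $t$, so each of its coordinates is monotone near $0$ [20]. Hence $p_n=p(\beta_n)$, defined for large $n$, is regular. By Lemma 1.5(1), it satisfies (2.4) with $\delta_n=0$. Proposition 2.2 completes the proof. □

**Corollary 3.4** *Let $\alpha_n\to0$ and $\sum c_n\alpha_n=\infty$, and suppose that $\{\alpha_n\}$ is nonincreasing or $\liminf c_n\alpha_n>0$.*

(1) *Let $\beta_{i,n}=\alpha_n^{\mu_i}$ with $0=\mu_0<\mu_1<\dots<\mu_m<1$, and let $\rho_i(t)=t^{\gamma_i}$ with $0<\gamma_i\le1$. The statements of Theorem 3.2 hold if and only if*
$$\mu_{i+1}+\gamma_i(\mu_{i+1}-\mu_i)>1\qquad(0\le i<m).\tag{3.4}$$

(2) *For algorithm (1.2), the four ranges of $\mu$ in the table of Section 1 are exact. In particular, Theorem 3.2 of [4] holds without the second condition in (1.3).*

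*Proof* The parameters are admissible. The sequence $\{c_n\alpha_n^a\}$ is negligible for $a>1$ by Lemma 1.6. It is not negligible for $a\le1$, because $\mathcal M_n(c_k\alpha_k)\to1$. Now use Theorems 3.2 and 3.3 and Remark 1.2. □

**Example 3.5**

(1) Corollary 3.4 covers $\alpha_n=1/n$ with $c_n=1$, and even with $c_n=1/\log(n+1)$. So algorithm (1.2) itself answers the question in [4, Remark 3.4]. If all $\gamma_i=1$, condition (3.4) becomes $1-\mu_{i+1}<\frac12(1-\mu_i)$. It holds for $\mu_i=1-3^{-i}$ and fails for $\mu_i=1-2^{-i}$.

(2) Take $\theta_{m,n}=1/n$, $\theta_{i,n}=\exp(-1/\theta_{i+1,n})$ for $i<m$, and $c_n=1/\alpha_n$. For every $\gamma>0$ and $i<m$,
$$\beta_{i+1,n}\theta_{i,n}^\gamma/\alpha_n\le\theta_{i+1,n}^{-m}\exp(-\gamma/\theta_{i+1,n})\to0.$$
Thus one choice of parameters satisfies (1.4) for all Hölder moduli at once, and the exponents need not be known.

**Remark 3.6**

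(1) Condition (E) allows rotations. If $K=\mathbb R^2$ and $C_0$ is the rotation through a right angle, then $\operatorname{dist}(x,K_1)=r_0(x)$. In contrast, the Fitzpatrick gap $\sup_y\langle v-C_0y,y\rangle$, on which the condition in [8] is based, is infinite for every $v\ne0$.

(2) The condition $\sum c_n\alpha_n=\infty$ is needed for convergence to $p$. If $K=H$ and all $C_i$ vanish, then $x_n=x_1/W_n$.

(3) Our necessity statements concern convergence on a whole class of problems; an individual problem may converge when (1.4) fails. We make no claim for parameters that satisfy neither (M) nor (L). For the effect of irregular Tikhonov parameters in continuous time, see Cominetti, Peypouquet and Sorin [21], whose velocity estimate under bounded variation is also a precursor of the bound on $v_n$ in Theorem 2.3.

## 4 Conclusion

With admissible parameters, the regularized proximal method does not need a common solution. Under (H) and (E), it converges strongly to the least-norm solution of a monotone hierarchy of any finite depth whenever (1.4) holds, and it can fail to converge in the plane whenever (1.4) fails. For polyhedral problems with inverse strongly monotone penalties, the critical exponent of the original algorithm is $1/3$, below the value $1/2$ that a Lipschitz error bound alone gives. The restriction on $\mu\in(0,1)$ disappears when these penalties are also piecewise affine.
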